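# Non-computable Lower Bounds on the Data Needed to Learn $SEC_p$ Languages

Claude

*Autonomous unpublished manuscript*

**Summary.** Becerra-Bonache proved that the external contextual languages with at most $q$ contexts and $m$ bases are learnable from positive data, whatever their dimension. We show that no computable bound on the data can be added to this result, even for one base and two letters. For the target $\Sigma^*$, a smallest characteristic sample has $2^{\Theta(q)}$ words in dimension one. In every dimension $p\ge2$, both the number of words and the length that are needed eventually exceed every computable function of $q$. If instead $q\ge33$ is fixed and the target varies, no computable function of the size of the target grammar bounds the length of the words in a characteristic sample, even in dimension one. The constructions also show that universality is undecidable for $SEC_2$ grammars and that equivalence is undecidable for $SEC_1$ grammars.

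## 1 Introduction

An external contextual grammar builds its words by repeatedly wrapping contexts around a base. It has no nonterminals, so every intermediate word belongs to the language. The many-dimensional version [11] is mildly context-sensitive from dimension two onwards, and this remains true for the family $SEC_p$, in which only one base is allowed [4].

Becerra-Bonache [4] showed that bounding the number of contexts and bases gives a class with finite elasticity. Such a class is identifiable in the limit from positive data, in the sense of Gold [8]. Polynomial-time algorithms were studied by Oates et al. [14]. Becerra-Bonache, Case, Jain and Stephan [5] obtained polynomial-time iterative learners for every fixed number of contexts, with a suitable hypothesis space. Running time, however, is measured against the data already received, and does not say how much data will be required.

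The proof of finite elasticity in [4] is a compactness argument, and it gives no such estimate. In this paper we prove that no other proof can give a computable one. After fixing notation (Section 2), we explain how the data are measured and discuss earlier lower bounds (Section 3). We then keep the target $\Sigma^*$ fixed and let the number of contexts grow. The length of the necessary examples is linear in dimension one, while in dimension two neither their length nor their number has a computable bound (Section 4). Next we fix the number of contexts at 33 and let the target vary. Now the length has no computable bound even in dimension one (Section 5). Section 6 lists some open questions.

## 2 Preliminaries

Throughout, $\Sigma$ is a fixed finite alphabet with at least two letters $a,b$. The empty word is $\lambda$, and $w^R$ is the reversal of $w$. Positions in a word are numbered from $0$, so a factor occurs *at an even position* if an even number of letters precede it.

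A *context* is a pair of words. Contexts act on words, and are multiplied, by
$$(u,v)\cdot y=uyv,\qquad (u,v)(u',v')=(uu',v'v).$$
For a finite set $C$ of contexts, $L(C)$ is the smallest language that contains $\lambda$ and is closed under the action of $C$.

**Definition 1.** A *$p$-dimensional external contextual grammar* $G=(\Sigma,B,C)$ has a finite set $B$ of $p$-tuples of words (bases) and a finite set $C$ of $p$-tuples of contexts. These tuples act componentwise, and each counts as one context of $G$. A word is in $L(G)$ if it is obtained from a base by applying zero or more elements of $C$ and concatenating the components. $G$ is an *$SEC_p$ grammar* if $|B|=1$.

The size $\|G\|$ is the length of the description of $G$. As in [4], $Sec(p,q,m)$ is the class of languages generated in dimension at most $p$ with at most $q$ contexts and $m$ bases. We assume $m\ge1$, and allow $p=*$ for unrestricted dimension. By letting $C_1$ act on the first component only and $C_2$ on the second only, we get
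$$L(C_1)\,L(C_2)\in Sec(2,|C_1|+|C_2|,1).\tag{1}$$

We use three published results.

- $Sec(*,q,m)$ has *finite elasticity*: there are no infinite sequences of words $w_0,w_1,\dots$ and of languages $L_1,L_2,\dots$ in the class with $w_0,\dots,w_{k-1}\in L_k$ and $w_k\notin L_k$ for all $k\ge 1$. The class is identifiable in the limit from positive data [4, Theorem 5].
- Let $BB(n)$ be the largest number of steps made by a halting two-symbol Turing machine with $n$ states, started on a blank tape. Then $BB$ eventually exceeds every computable function [15].
- The Post Correspondence Problem is undecidable for five pairs of words [13].

## 3 Characteristic Samples and Undecidability

We measure data by characteristic samples, as is usual in Grammatical Inference [10]. A learner is any map from finite sequences of words to hypotheses. Our lower bounds do not assume that it is computable or that its hypotheses are contextual grammars.

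**Definition 2.** A finite set $S\subseteq L$ is a *characteristic sample* of $L$ for a learner if the learner conjectures $L$ on every finite sequence of words of $L$ that includes all of $S$.

A learner may be right earlier by luck. A characteristic sample is what guarantees that it is right and stays right. For the target $\Sigma^*$, this notion reduces to Angluin's tell-tales [1].

**Definition 3.** A *tell-tale* of $\Sigma^*$ in a class is a finite set of words that is contained in no language of the class other than $\Sigma^*$.

**Lemma 1.** *Let $q\ge|\Sigma|$, so that $\Sigma^*$ belongs to $Sec(p,q,m)$. In this class:*

1. *$\Sigma^*$ has a tell-tale.*
2. *A finite set is a tell-tale of $\Sigma^*$ if and only if it is a characteristic sample of $\Sigma^*$ for some learner that identifies the class.*
3. *If $\Sigma^*\setminus\{w\}$ is in the class, then $w$ is in every tell-tale of $\Sigma^*$.*

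*Proof.* 1. Otherwise, starting from any $w_0$, we could always choose $L_k\ne\Sigma^*$ containing $w_0,\dots,w_{k-1}$, and then $w_k\notin L_k$. This contradicts finite elasticity.

2. Suppose that a characteristic sample of $\Sigma^*$ is contained in a language $L\neq\Sigma^*$ of the class. On any text for $L$, the learner conjectures $\Sigma^*$ from some point on, and so fails to identify $L$. Conversely, any learner for the class can be modified to output a fixed grammar for $\Sigma^*$ once a given tell-tale has appeared.

3. A set that omits $w$ is contained in $\Sigma^*\setminus\{w\}$. ∎

We write $\mathrm{num}(p,q,m)$ for the least cardinality of a tell-tale of $\Sigma^*$ in $Sec(p,q,m)$, and $\mathrm{len}(p,q,m)$ for the least $\ell$ such that the words of length at most $\ell$ form one. By Lemma 1, these are the best values that a learner can achieve. Both are nondecreasing in $p$, $q$ and $m$.

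The closest lower bounds that we know concern grammars with nonterminals. De la Higuera [10] showed that undecidable equivalence rules out polynomial characteristic samples. Chen, Ma and Li [6] related computable length bounds to decidable equivalence, and applied this to linear grammars, using the work of Baker and Book [3]. Arenas et al. [2] proved a non-computability result for language generation from context-free grammars. The linear and context-free classes are not identifiable from positive data at all, whereas ours have finite elasticity. For some identifiable classes of multiple context-free languages, Kuriyama [12] rules out uniformly polynomial samples by a deletion argument of the kind in Lemma 1(3).

Undecidability is also known for the ambiguity of minimal linear grammars [9] and for the equivalence of the sets of sentential forms of linear grammars [16]. In a sentential form the nonterminal still controls which rule comes next. In an $SEC_p$ grammar every context is applicable at every moment. We will record a state by the place where a code word is cut, an idea familiar from morphic representations of regular languages (see [7]). The difficulty is that we cannot discard the derivations that disobey the states, so the constructions must account for all of them.

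## 4 Learning the Language $\Sigma^*$

### 4.1 The one-dimensional case

**Theorem 1.** *For $q\ge|\Sigma|$ we have $\mathrm{len}(1,q,m)\le4q+2m+2$. For fixed $\Sigma$ and $m$,*
$$\mathrm{len}(1,q,m)=\Theta(q),\qquad \mathrm{num}(1,q,m)=2^{\Theta(q)}.$$

*Proof.* Let $G$ be a one-dimensional grammar with at most $q$ contexts and $m$ bases, and let $w$ be a shortest word outside $L(G)$. We may assume that $(\lambda,\lambda)$ is not a context. No context $(u,v)$ satisfies $w=uyv$, since the shorter word $y$ would be in $L(G)$.

For each $i\ge0$ with $2i+2<|w|$, let $y_i=P_i\sigma\tau S_i$. Here $P_i$ and $S_i$ are the prefix and suffix of $w$ of length $i$, the letter $\sigma$ differs from the letter after $P_i$ in $w$, and $\tau$ differs from the letter before $S_i$. Since $y_i\in L(G)$, either $y_i$ is a base or $y_i=uyv$ for a context $(u,v)$. In the second case $|u|>i$ or $|v|>i$, because otherwise the context could be removed from $w$.

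If $|u|>i$, then $i$ is the length of the longest common prefix of $u$ and $w$. If $|v|>i$, then $i$ is the length of the longest common suffix of $v$ and $w$. Thus each context accounts for at most two values of $i$, and each base for at most one. Hence $\lfloor(|w|-1)/2\rfloor\le2q+m$, which gives both upper bounds.

For the lower bounds, take any of the $2^k$ words $w\in bb\{aa,ab\}^ka$. No nonempty proper prefix of $w$ is a suffix of $w$. Let $C$ consist of:

- $(u,\lambda)$, whenever $u$ is not a prefix of $w$ but all its proper prefixes are;
- $(\lambda,v)$, whenever $v$ is not a suffix of $w$ but all its proper suffixes are;
- $(w,w)$.

There are $O(k)$ contexts and none can be removed from $w$, so $w\notin L(C)$. We show by induction on length that every other nonempty word $y$ is in $L(C)$.

If $y$ is a proper prefix of $w$, it is not a suffix of $w$. So some $(\lambda,v)$ can be removed from it, leaving a word shorter than $w$. Proper suffixes are symmetric. In the remaining case $y=uy'=y''v$ with $(u,\lambda),(\lambda,v)\in C$, and we are done unless $y'=y''=w$. But then $w$ is a prefix of $y$, so $u=w\sigma$ for a letter $\sigma$, and $y=(w,w)\cdot\sigma$.

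Therefore $L(C)=\Sigma^*\setminus\{w\}$. Lemma 1(3), with $k$ proportional to $q$, completes the proof. ∎

### 4.2 The two-dimensional case

In dimension two we can again delete single words from $\Sigma^*$, but now a few contexts suffice to delete a word that encodes a very long computation.

Call a linear grammar *left-reading* if each rule has the form $A\to\alpha Bv$ or $A\to y$, where $\alpha$ is a letter and $v,y$ are terminal words. The languages of these grammars include the regular languages and are effectively closed under union. The next lemma is a variant of the classical encoding of invalid computations [3].

**Lemma 2.** *From a deterministic Turing machine $M$ one can compute an alphabet $\Gamma$, consisting of an alphabet $\Gamma_0$ and a marked copy of it, and a left-reading grammar for a language $\Lambda\subseteq\Gamma^*$ with the following properties.*

1. *If $M$ does not halt on the blank tape, then $\Lambda=\Gamma^*$.*
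2. *If $M$ halts after $t$ steps, there is a word $y\in\Gamma_0^*$ of length $n\ge t$ such that $\Gamma^*\setminus\Lambda=\{y_1,\dots,y_n\}$, where $y_j$ is $y$ with its $j$-th letter marked.*

*Proof.* Call a left-reading grammar *deterministic* if its terminal rules have the form $A\to\lambda$ and it has at most one rule $A\to\alpha Bv$ for each pair $(A,\alpha)$. The complement of its language has a left-reading grammar. To obtain it, take a nonterminal $U$ generating all words and, for each $A$, a nonterminal $\bar A$ with these rules:

- $\bar A\to\lambda$, if $A\to\lambda$ is not a rule;
- $\bar A\to\alpha U$, if there is no rule for $(A,\alpha)$;
- for each rule $A\to\alpha Bv$: the rule $\bar A\to\alpha\bar Bv$, the rules $\bar A\to\alpha Uv'$ with $|v'|=|v|$ and $v'\ne v$, and the rules $\bar A\to\alpha v'$ with $|v'|<|v|$.

By induction on length, $\bar A$ generates exactly the words that $A$ does not.

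We may assume that $M$ makes at least one step. Let $D_i$ list the cells $-i,\dots,i$ after $i$ steps, with the state attached to the scanned cell. Let $\Gamma_0$ consist of the possible letters of such words and two new letters $\#,\diamond$. Each letter of $D_{i+1}$ is determined by three adjacent cells at time $i$. So a deterministic finite-state transducer can translate each block $D_i\#$ into $D_{i+1}\#$, completing it on reading $\#$. We let it put $D_0\#$ in front of its first output. After completing the block of a halting configuration, it outputs $\diamond$ and enters a final state. It outputs $\diamond$ at no other time.

Define two deterministic grammars. The first generates the words $x\diamond x^R$ with no $\diamond$ in $x$. The second has the rule $A\to\alpha Bv^R$ whenever the transducer goes from $A$ to $B$ reading $\alpha$ and writing $v$, and its final state generates $\Gamma_0^*$.

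A word $x\diamond x^R$ of the first language is in the second exactly when the transducer, on some prefix of $x$, reaches its final state with output $x\diamond$. In that case $x$ begins with $D_0\#$. Moreover, if $x$ begins with $D_0\#\cdots D_i\#$ and $M$ has not halted by time $i$, then the transducer reads this whole prefix, so $x$ begins with $D_0\#\cdots D_{i+1}\#$. Hence the two languages are disjoint if $M$ does not halt. If $M$ halts after $t$ steps, they share exactly one word $y$, the one with $x=D_0\#\cdots D_t\#$.

Take the union of the two complements, and allow every letter in every rule to appear marked or unmarked. Then add the regular set of words that do not have exactly one marked letter. The result is $\Lambda$. ∎

We now transfer this grammar to an $SEC_2$ grammar. All words of even length will be generated freely. A word of odd length will need either a local defect or a derivation in the linear grammar.

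Let the nonterminals be $A_1,\dots,A_s$, with start symbol $A_1$. Add an end marker $\dashv$ and a nonterminal $A_0$, with a rule $A_0\to\omega\dashv$ for every rule $A_1\to\omega$. Put $k=|\Gamma|+1$ and
$$R=\{2s(k+i)+1\mid0\le i<k\},\qquad \rho_0=1+\max R.$$
The elements of $R$ are odd, exceed $2s$, and differ from each other by at least $2s$. Also,
$$2\min R-(2s-1)>\max R.\tag{2}$$
Fix a bijection $\rho$ from $\Gamma\cup\{\dashv\}$ to $R$. Define a morphism $\psi$ and words $z_i$ by
$$\psi(\alpha)=b^{\rho(\alpha)}a,\qquad z_0=b^{\rho_0}a,\qquad z_i=b^{2i-1}a\quad(1\le i\le s).$$
For $y\in\Gamma^*$ put $\langle y\rangle=z_0\psi(y\dashv)$, and let $W=\{\langle y\rangle\mid y\in\Gamma^*\}$. Every word of $W$ has odd length and has $b$ at all odd positions.

The set $C_1$ consists of the following contexts:

- $(z_i\,b^{\rho(\alpha)-(2j-1)},\ \psi(v))$, for each rule $A_i\to\alpha A_jv$;
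- $(z_i\,\psi(y),\ \lambda)$, for each terminal rule $A_i\to y$;
- $(x,\lambda)$, for each $x$ in $X=\{b^ra\mid r\text{ even},\ r<\rho_0\}$.

Among the words over $\Sigma$ of odd length at most $\rho_0+3$, let $E$ be the set of those that occur at an even position in no word of $W$. Let $Y$ be the set of those that are a suffix of no word of $W$. Put
$$C_2=\{(u,\lambda)\mid u\in\Sigma^2\cup E\}\cup\{(\lambda,v)\mid v\in Y\}.$$
By (1), we can compute from $M$ an $SEC_2$ grammar for
$$L_M=L(C_1)\,(\Sigma^2\cup E)^*\,Y^*.$$

**Lemma 3.** *Every word of $\Sigma^*\setminus W$ is in $L_M$.*

*Proof.* Let $w\notin L_M$. Then $|w|$ is odd. Furthermore, $w$ has no prefix in $X$, no suffix in $Y$, and no factor from $E$ at an even position, since in each case the rest could be covered by $\Sigma^2$. We show that $w\in W$.

The set $E$ contains every letter other than $a,b$, and every word of length three whose middle letter is not $b$. Also $b\in Y$. Hence
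$$w=b^{r_0}a\,b^{r_1}a\cdots b^{r_e}a,$$
with every $a$ at an even position. So $r_0$ is even and the other $r_i$ are odd.

The choice of $X$ gives $r_0\ge\rho_0$, and $b^{\rho_0+1}\in E$ gives $r_0=\rho_0$. The set $E$ contains $ab^{\rho_0}$, and $ab^ra$ for each odd $r<\rho_0$ outside $R$. Thus $r_1,\dots,r_e\in R$, and $w=z_0\psi(y)$ for some $y\in(\Gamma\cup\{\dashv\})^*$.

Since $a\psi(\dashv)\Sigma^2\subseteq E$, the marker can occur only as the last letter of $y$. Since $Y$ contains $z_0$ and all $a\psi(\alpha)$ with $\alpha\in\Gamma$, it does occur there. ∎

**Lemma 4.** *Let $y\in\Gamma^*$. If $y\in\Lambda$, then $\langle y\rangle\in L(C_1)$. If $y\notin\Lambda$, then no nonempty prefix of $\langle y\rangle$ is in $L(C_1)$.*

*Proof.* The context of $A_i\to\alpha A_jv$ sends $z_j\psi(y')$ to $z_i\psi(\alpha y'v)$. By induction, $A_i\Rightarrow^*y'$ implies $z_i\psi(y')\in L(C_1)$. This proves the first statement.

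Suppose that $x=c_1\cdots c_e\cdot\lambda$ is a prefix of $\langle y\rangle$, where $e\ge1$ and all $c_h\in C_1$. Every run of $b$'s between two $a$'s in $x$ has its length in $R$. The left part of every context in $C_1$ begins with $b^ra$, where either $r$ is even, or $r=2i-1$ and the context comes from a rule for $A_i$ with $1\le i\le s$. Only the rules for $A_0$ give $r=\rho_0$, so $c_1$ comes from such a rule.

Assume that $c_1,\dots,c_h$ come from successive steps of a derivation from $A_0$. There are two cases.

(i) The last step uses $A_i\to\alpha A_jv$. The right part of $c_1\cdots c_h$ is a nonempty product of code words, so it begins with some $\psi(\beta)$. If $h=e$, then $x$ has a run of length $\rho(\alpha)-(2j-1)+\rho(\beta)$ between two $a$'s, contrary to (2). So $c_{h+1}$ exists. If its left part begins with $b^ra$, then
$$\rho(\alpha)-(2j-1)+r\in R.$$
This forces $r$ to be odd. The displayed number then differs from $\rho(\alpha)$ by less than $2s$, so $r=2j-1$. Thus $c_{h+1}$ comes from a rule for $A_j$, and the derivation continues.

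(ii) The last step uses a terminal rule. Then the left part of $c_h$ ends with $a$. A further context would create a run whose length is even or less than $2s$, and so is not in $R$. Thus $h=e$.

It follows that $x=\langle y'\rangle$ for some $y'\in\Lambda$. Since $\psi$ is a prefix code and $\dashv$ does not occur in $y$, we have $y'=y$. ∎

**Theorem 2.** *From a deterministic Turing machine $M$ one can compute an $SEC_2$ grammar for a language $L_M$, and a number $q$, with the following properties.*

1. *$L_M=\Sigma^*$ if and only if $M$ does not halt on the blank tape.*
2. *If $M$ halts after $t$ steps, there are at least $t$ words $w$, each of length at least $t$, such that $\Sigma^*\setminus\{w\}\in Sec(2,q,1)$.*

*Proof.* Let $y\in\Gamma^*\setminus\Lambda$, and suppose that $\langle y\rangle\in L(C_1)(\Sigma^2\cup E)^*Y^*$. The first factor is empty by Lemma 4, and the last is empty by the definition of $Y$. Since $\langle y\rangle$ has odd length, some word of $E$ is used. The first one used occurs at an even position, contrary to the definition of $E$. Together with Lemmas 3 and 4, this gives
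$$\Sigma^*\setminus L_M=\{\langle y\rangle\mid y\in\Gamma^*\setminus\Lambda\}.$$
Statement 1 follows from Lemma 2.

Put $q=|C_1|+|C_2|+2$, and suppose that $M$ halts. Let $y=\alpha_1\cdots\alpha_n$ be the word of Lemma 2, so that the words missing from $L_M$ are $w_i=\langle y_i\rangle$ for $1\le i\le n$. Fix $j$, and define the words of odd length
$$P=z_0\,\psi(\alpha_1\cdots\alpha_j),\qquad S=a\,\psi(\alpha_j\cdots\alpha_n\dashv).$$
Add $P$ to $E$ and $S$ to $Y$. This costs two contexts, however long $P$ and $S$ are.

For $i>j$, the word $w_i$ begins with $P$. For $i<j$, it ends with $S$. So all these words are now generated.

Because the $j$-th letter of $y_j$ is marked, $w_j$ neither begins with $P$ nor ends with $S$. Nor can $P$ occur later in $w_j$, since $b^{\rho_0}$ occurs only at the beginning. The argument of the first paragraph therefore still excludes $w_j$. The new language is $\Sigma^*\setminus\{w_j\}$, and $|w_j|\ge n\ge t$. ∎

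**Corollary 4.1.** *Let $p\ge2$ or $p=*$, and let $m\ge1$. For every computable function $f$ and all sufficiently large $q$,*
$$\mathrm{num}(p,q,m)>f(q)\quad\text{and}\quad\mathrm{len}(p,q,m)>f(q).$$

*Proof.* We may assume that $f$ is nondecreasing. Let $Q$ be a strictly increasing computable function such that $Q(n)$ bounds the number $q$ of Theorem 2 for all two-symbol machines with $n$ states. If $Q(n)\le q<Q(n+1)$, both quantities are at least $BB(n)$, by Theorem 2 and Lemma 1(3). For large $n$ we have $BB(n)>f(Q(n+1))\ge f(q)$. ∎

**Corollary 4.2.** *Whether $L(G)=\Sigma^*$ is decidable for one-dimensional external contextual grammars, and undecidable for $SEC_2$ grammars when the number of contexts is unrestricted.*

*Proof.* In dimension one, the proof of Theorem 1 shows that it suffices to test the words of length at most $4q+2m+2$. For dimension two, use Theorem 2(1). ∎

## 5 The Case of a Fixed Number of Contexts

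For fixed $q$ and $m$, the quantities of Section 4 are constants. One might therefore still hope for a computable bound in terms of the size of the target grammar. We show that this fails too, already in dimension one. A different construction is needed, since by Lemma 1 universality is decidable once $q$ and $m$ are fixed.

### 5.1 Equivalence of $SEC_1$ grammars

**Theorem 3.** *It is undecidable, given a set $C$ of at most $32$ contexts over $\Sigma$ and one further context $c$, whether $L(C\cup\{c\})=L(C)$.*

*Proof.* We work over $\{0,1,a,\#\}$. An injective morphism into $\Sigma^*$ then gives the result over $\Sigma$.

Let $(u_1,v_1),\dots,(u_5,v_5)$ be an instance of the Post Correspondence Problem, recoded so that all its words are in $\{10,11\}^*$. Using an auxiliary blank symbol $\square$, define a morphism $\varphi$ and contexts $[u,v]$ by
$$\varphi(0)=0a^3,\quad\varphi(1)=1a^3,\quad\varphi(\square)=a^4,\qquad[u,v]=(\varphi(u),\varphi(v)^R).$$
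Note that $[u,v][u',v']=[uu',vv']$.

We use a two-tape automaton with three states. State 1 compares the tapes, state 2 skips them, and state 3 skips them after a mismatch has been found. The states are represented by the contexts
$$s_1=(a,a),\qquad s_2=(a^2,a^2),\qquad s_3=(a^2,a^3).$$
A transition from $i$ to $j$ with label $(u,v)$ is represented by the context $t$ that satisfies
$$s_i\,[u,v]=t\,s_j.\tag{3}$$
The transitions are as follows, where $\alpha,\beta\in\{0,1\}$.

| Transition | Label | Context $t$ |
|---|---|---|
| $1\to1$ | $(\alpha,\alpha)$ | $(a\alpha a^2,\ a^2\alpha a)$ |
| $1\to3$ | $(\alpha,\beta)$, $\alpha\ne\beta$ | $(a\alpha a,\ \beta a)$ |
| $1\to2$ | $(0,0)$ | $(a0a,\ a0a)$ |
| $2\to2$ and $3\to3$ | $(\alpha,\lambda)$ | $(a^2\alpha a,\ \lambda)$ |
| $2\to2$ | $(\lambda,\beta)$ | $(\lambda,\ a\beta a^2)$ |
| $3\to3$ | $(\lambda,\beta)$ | $(\lambda,\ \beta a^3)$ |

In addition, every state has loops labelled $(\square,\lambda)$ and $(\lambda,\square)$. Their contexts are $[\square,\lambda]$ and $[\lambda,\square]$, which commute with every $s_i$.

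Let $T$ consist of the eleven contexts in the table and the context $s_3(\#,\lambda)$. Put
$$F=\{[u_i,v_i]\mid1\le i\le5\}\cup\{[\square,\lambda],[\lambda,\square]\},\qquad h=[0,0](\#,\lambda),$$
$$C=F\cup\{h\}\cup T\cup s_2T,\qquad L=L(C).$$
Then $|C|\le7+1+12+12=32$. For $1\le r\le5$ let $c_r=s_1[0u_r,0v_r]$. We claim that $c_r\cdot L\subseteq L$ if and only if no solution of the instance begins with the $r$-th pair. This inclusion is equivalent to $L(C\cup\{c_r\})=L$, so five equivalence tests would decide the instance.

**(i) No solution begins with the $r$-th pair.** Let $y\in L$. Write $y=k\cdot y'$, where $k$ is a product of contexts from $F$, and either $y'=\lambda$ or $y'=d\cdot y''$ with $d\in\{h\}\cup T\cup s_2T$ and $y''\in L$. Then $c_rk=s_1[0U,0V]$ for some $U,V\in\{0,1,\square\}^*$.

Suppose first that $y'=\lambda$ or $d\in T\cup s_2T$. Then $s_2\cdot y'\in L$, because
$$s_2\cdot\lambda=[\square,\lambda]\cdot\lambda,\qquad s_2T\subseteq C,\qquad s_2s_2=[\square,\lambda][\lambda,\square].$$
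There is a path from state 1 to state 2 with label $(0U,0V)$. Applying (3) along it gives $c_rk=k's_2$, where $k'$ is a product of contexts from $C$. Hence $c_r\cdot y=k'\cdot(s_2\cdot y')\in L$.

Suppose now that $d=h$. Then $c_rkh=s_1[0U0,0V0](\#,\lambda)$. With blanks erased, $U$ and $V$ are the two sides of a sequence of pairs that begins with the $r$-th, so they are different words of $\{10,11\}^*$. Since $\{10,11\}^*0$ is prefix-free, $0U0$ and $0V0$, with blanks erased, have different letters at some common position. So there is a path from state 1 to state 3 with label $(0U0,0V0)$. By (3), $c_rkh=k's_3(\#,\lambda)$ is a product of contexts from $C$. Again $c_r\cdot y\in L$.

**(ii) Some solution begins with the $r$-th pair.** Consider the set
$$H=\{s_1[U,U]\cdot\#\mid U\in\{0,1\}^*\}\ \cup\ \{s_2[U,V]\cdot\#\mid U,V\in\{0,1\}^*\}.$$
If $k$ is the product of the contexts $[u_i,v_i]$ for the remaining pairs of the solution, then $kh\cdot\lambda\in L$ and $c_rkh\cdot\lambda\in H$. So it suffices to prove that $H\cap L=\emptyset$. Since $\lambda\notin H$, this follows once we show that $d\in C$ and $d\cdot y\in H$ imply $y\in H$.

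Let $d\cdot y=s_i[U,V]\cdot\#$, with $i\in\{1,2\}$ and with $U=V$ if $i=1$. This word begins with exactly $i$ letters $a$ and ends with exactly $i$ letters $a$. That excludes $h$ and every nonempty $[u_j,v_j]$, which put a digit at an end of the word. It also excludes the two blank contexts, the contexts $(\lambda,\beta a^3)$ and $s_3(\#,\lambda)$, and all of $s_2T$, which put $a^3$ at an end.

Therefore $d$, if nonempty, represents a transition of the table that leaves state $i$ and whose label agrees with the beginnings of $U$ and $V$. It is not a mismatch transition, because $U=V$ when $i=1$. By (3) and cancellation, $y=s_j[U',V']\cdot\#$ with $j\in\{1,2\}$, where $U'=V'$ if $j=1$. Thus $y\in H$. ∎

### 5.2 Characteristic samples

The passage from equivalence to samples follows the argument of [10] and [6].

**Corollary 5.1.** *Let $p\ge1$ or $p=*$, let $q\ge33$, and let $m\ge1$. There is no learner and computable function $f$ such that, for every grammar $G$ within these bounds, $L(G)$ has a characteristic sample whose words have length at most $f(\|G\|)$.*

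*Proof.* Suppose that they exist. Let $G$ and $G'$ be the grammars with base $\lambda$ and context sets $C$ and $C\cup\{c\}$, as in Theorem 3. Assume that their languages agree on all words of length at most $\max(f(\|G\|),f(\|G'\|))$. Then the union of the two characteristic samples lies in both languages. On a list of this union the learner's conjecture is correct for both, so $L(G)=L(G')$. Membership is decidable, so comparing finitely many words would decide equivalence. This contradicts Theorem 3. ∎

**Remark 5.1.** The same proof applies if the samples may also contain negative examples, since the two languages give the same labels to all short words.

## 6 Concluding Remarks

Bounding the number of contexts makes $SEC_p$ languages learnable, but over two or more letters it does not give a computable bound on the data. This fails in two ways. For the fixed target $\Sigma^*$, the dependence on $q$ has no computable bound from dimension two onwards, the dimension at which the family becomes mildly context-sensitive. For fixed $q\ge33$, the dependence on the target has no computable bound in any dimension.

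Two questions remain. We do not know the least $q$ for which Corollary 5.1 holds, and 33 is unlikely to be optimal. The case $q=2$ is of particular interest, since two contexts suffice for the three non-context-free constructions treated in [4]. Also, for fixed $q$ our lower bound concerns the length of the examples. We do not know whether their number can be bounded by a computable function of the size of the target grammar.
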